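\documentclass[11pt]{article}
\usepackage{times,fullpage,microtype,booktabs}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\CO}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\Lsel}{\mathcal{L}_{\mathrm{sel}}}
\newcommand{\Ldir}{\mathcal{L}_{\mathrm{dir}}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\dist}{dist}
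\DeclareMathOperator*{\argmax}{arg\,max}

\title{Sparsifying Stochastic Linear Bandits without Gaps:\\
The Minimax Cost of Selecting a Support}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study stochastic linear bandits in $\R^d$ in which every action must be supported on one of $N$ admissible sets of at most $H$ coordinates. If the best support is known, the minimax regret over $T$ rounds is of order $H\sqrt T$. If it is unknown, existing guarantees either diverge as the gap between supports closes or scale as $\sqrt{dHT}$. We determine the gap-free cost of selecting the support. Over ellipsoidal action sets and families of $N\ge d/H$ supports, the worst-case minimax regret is
\[
\widetilde\Theta\Big(\big(H+\sqrt d\,(H\log N)^{1/4}\big)\sqrt T\Big).
\]
In particular, choosing among $k$ disjoint groups of $H$ coordinates adds only $H^{3/4}\sqrt{kT}$ to the regret, instead of $H\sqrt{kT}$, and the exponent $3/4$ is optimal. The algorithm uses a jackknife estimate to compare the values of the supports before it has learned their optimal actions. For long horizons, the upper bound extends to every convex body with positive curvature. Under a binding cardinality constraint, almost every ellipsoid admits gap-free regret $\widetilde\CO((H+\sqrt d\,H^{1/4})\sqrt T)$ for long horizons, and the second term is necessary on an open set of ellipsoids. The saving disappears without curvature: on the box, disjoint groups force $\widetilde\Omega(\sqrt{dHT})$ $\alpha$-regret for every fixed $\alpha>0$.
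\end{abstract}

\section{Introduction}
In a stochastic linear bandit, a learner repeatedly selects a vector $x_t$ and receives $\theta_*^\top x_t$ plus noise, where $\theta_*\in\R^d$ is unknown \cite{dani,rt,ayps,book}. Wang, Chi, Liu, Ye and Chiasserini \cite{source} introduced the problem of \emph{learning to sparsify} such a bandit, in which $x_t$ may have at most $H$ nonzero entries. Each decision then has a discrete part, the support, and a continuous part, the values placed on it. This paper determines how the two parts combine in the regret.

{\bf Linear Bandits with Sparse Actions.} The algorithms of \cite{source} explore until a support can be certified, lock that support, and continue in dimension $H$. Their regret is $\widetilde\CO(H\sqrt T)+C_{\mathrm{gap}}$, measured against the optimum on the Euclidean ball and against a greedy benchmark on other sets. The term $C_{\mathrm{gap}}$ is unbounded when two supports are nearly tied, and the accompanying lower bound is $\Omega(H\sqrt T)$. That paper asks for gap-independent or gap-adaptive guarantees, for lower bounds on other geometries, and for lower bounds on $\alpha$-regret.

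{\bf Regret and the Size of the Action Set.} On a single $H$-dimensional ellipsoid, the minimax regret is $\Theta(H\sqrt T)$ \cite{rt,zhc}. The same upper bound holds on every compact subset of $\R^H$ \cite{kwang}. For structured sets, the general upper bounds are expressed through covering numbers \cite[Chapter~22]{book} or Gaussian width \cite{wagenmaker}. For a union of $k=d/H$ balls in orthogonal $H$-dimensional subspaces, both give $\sqrt{dHT}=\sqrt k\cdot H\sqrt T$. Multiplying the regret of one problem by $\sqrt k$ is also the familiar price of combining $k$ bandit algorithms \cite{corral}.

{\bf Estimating Optimal Values.} The optimal value of a problem can be easier to estimate than its solution. This is classical for quadratic functionals \cite{bickel}, and it was established for contextual bandits in \cite{kong}. Maiti, Xu and Jamieson \cite{maiti} use this fact for pure exploration on the union of balls just described. They find an $\eps$-optimal action with $\widetilde\CO((d+H^2)/\eps^2)$ samples, whereas non-adaptive designs need order $dH/\eps^2$. Their objective counts samples and ignores the reward lost in collecting them.

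{\bf Motivation.} These results suggest three different rates. The lower bound of \cite{source} suggests $H\sqrt T$, the sample complexity of \cite{maiti} suggests $(H+\sqrt d)\sqrt T$, and the size of the action set suggests $\sqrt{dHT}$. To separate the discrete and continuous parts of the decision, we allow an arbitrary family of $N$ supports. The cardinality constraint has $N=\binom dH$. Group sparsity, in which one selects a single platform and divides a budget among its $H$ channels, has $N=d/H$. We ask:

{\it How much regret is caused by not knowing the support, when no gap is assumed? Must the learner find a near-optimal action on a support in order to decide whether that support is worth using?}

\begin{table}[t]
\centering
\caption{Regret with $N$ supports of size at most $H$ in $\R^d$. Entries omit the factor $\sqrt T$ and logarithmic factors. The first row of our results concerns the worst family of $N\ge d/H$ supports. Rows marked $\dagger$ hold for long horizons, with a threshold that does not depend on any gap between supports.}
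\label{tab:comparison}
\footnotesize
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{lllll}
\toprule
Reference & Action set & Supports & Upper bound & Lower bound\\
\midrule
\cite{source} & Euclidean ball & All & $H+C_{\mathrm{gap}}/\sqrt T$ & $H$\\
Elimination \cite{book} & Compact & Any & $\sqrt{dH}$ & ---\\
\midrule
Theorems~\ref{thm:upper}, \ref{thm:lower} & Ellipsoid & Any $N$ & $H+\sqrt d\,(H\log N)^{1/4}$ & Matching\\
Theorems~\ref{thm:upper}, \ref{thm:lower} & Every ellipsoid & Groups & $H+\sqrt d\,H^{1/4}$ & Matching\\
Theorem~\ref{thm:upper}$^\dagger$ & Curved & Any $N$ & $H+\sqrt d\,(H\log N)^{1/4}$ & ---\\
Theorems~\ref{thm:generic}, \ref{thm:genericlower}$^\dagger$ & Generic ellipsoid & All (binding) & $H+\sqrt d\,H^{1/4}$ & $\sqrt d\,H^{1/4}$ (open set)\\
Theorem~\ref{thm:box} & Box & Groups & $\sqrt{dH}$ & $\sqrt{dH}$ ($\alpha$-regret)\\
\bottomrule
\end{tabular}
\end{table}

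{\bf Contributions.} None of the three suggested rates is correct in general. Our results, summarized in Table~\ref{tab:comparison}, are as follows.\\
$\bullet$ For every ellipsoid and every family of supports, we give an algorithm with regret $\widetilde\CO((H+\sqrt d\,(H\log N)^{1/4})\sqrt T)$. The bound holds for all horizons and has no logarithmic factor in $T$. The same algorithm adapts to a gap when there is one, and for long horizons it handles every convex body with positive curvature.\\
$\bullet$ We prove a lower bound that matches this rate within a factor $\CO(\sqrt{\log d})$, for all $H$ and all $N\ge d/H$. Under group sparsity, the rate $H\sqrt T$ is therefore attainable without gaps exactly when $H\gtrsim d^{2/3}$, up to logarithms.\\
$\bullet$ Under the cardinality constraint, we show that almost every ellipsoid has at most $d$ optimal supports whenever the constraint is binding. For long horizons, these ellipsoids obey the group-sparse upper bound despite having $\binom dH$ supports.\\
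$\bullet$ On the box $[0,1]^d$, we show that group sparsity forces regret $\widetilde\Omega(\sqrt{dHT})$, even against a fixed fraction $\alpha$ of the optimum. Thus curvature changes the cost of support selection by a polynomial factor.

{\bf Comparison with related work.} The closest work is \cite{maiti}, from which we take the strategy of evaluating the subproblems first and solving only one of them. Under a regret criterion, evaluating a support requires playing imperfect actions on it, and improving those actions also costs regret. The factor $H^{1/4}$ comes from balancing these costs, and it does not appear in the sample complexity. To our knowledge, neither the upper nor the lower bound with this exponent was known.

We keep the support-locking architecture of \cite{source}. Our warm-up is phased elimination \cite{book}, with confidence levels that are relaxed in later phases as in \cite{auer,kwang}. The bias correction is Quenouille's jackknife \cite{quenouille}. The lower bounds use a product of independent tasks, as in combinatorial bandits \cite{cohen}, and the moment-matching method of \cite{lns,cailow}. Unlike the greedy algorithms of \cite{source}, our algorithm examines every candidate support. Our results concern regret and make no claim about running time.

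{\bf Notations.} We write $[d]=\{1,\dots,d\}$, $\norm{\cdot}$ for the Euclidean norm, $\norm{x}_M^2=x^\top Mx$, and $M^\dagger$ for the pseudoinverse. The space $\R^S$ is identified with the vectors supported on $S$. The restrictions of a vector and a matrix to $S$ are $\theta_S$ and $A_{SS}$. The letter $c$ denotes a positive absolute constant that may change between occurrences, while $c_0$ and $c_1$ are fixed absolute constants.

\section{Problem Formulation}\label{sec:formulation}
Let $\X\subset\R^d$ be compact, and let $\cS$ be a family of $N$ nonempty subsets of $[d]$, each of size at most $H\le d$. Necessarily $N\le(ed/H)^H$. Define
\[
\X(S)=\{x\in\X:\supp(x)\subseteq S\},\qquad \K=\bigcup_{S\in\cS}\X(S),
\]
and suppose that each $\X(S)$ is nonempty. The learner knows $\X$, $\cS$ and $T$. In round $t$ it selects $x_t\in\K$ and observes $Y_t=\theta_*^\top x_t+\eta_t$. The following assumptions are in force throughout.

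\begin{assumption}
The parameter $\theta_*$ belongs to $\Theta=\{\theta:|\theta^\top x|\le1\text{ for all }x\in\K\}$.
\end{assumption}
\begin{assumption}
Given the past and $x_t$, the noise satisfies $\E e^{\lambda\eta_t}\le e^{\lambda^2/2}$ for all $\lambda\in\R$.
\end{assumption}

The value of a support and the optimal value are
\[
h(S;\theta)=\max_{x\in\X(S)}\theta^\top x,\qquad J(\theta)=\max_{S\in\cS}h(S;\theta).
\]
For $\alpha\in(0,1]$, the $\alpha$-regret is
\[
\alpha\text{-}R_T=\alpha TJ(\theta_*)-\sum_{t=1}^T\theta_*^\top x_t,
\]
and $R_T$ denotes the case $\alpha=1$. All lower bounds use independent $\mathcal N(0,1)$ noise and allow randomized policies.

The gaps of actions and supports are $\Delta(x)=J(\theta_*)-\theta_*^\top x$ and $\Delta(S)=J(\theta_*)-h(S;\theta_*)$. Let $N(\eps)$ be the number of supports with $\Delta(S)\le\eps$. Let $\Delta_{\min}\ge0$ be the difference between the values of the two best supports, with $\Delta_{\min}=1$ if $N=1$. We also use
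\[
C=H+\ln N,\qquad \mu=\max\Big\{1,\frac{\ln N}{\ln(ed/H)}\Big\}\in[1,H].
\]

\begin{definition}
The set $\X$ is an \emph{ellipsoid} if $\X=\{x:x^\top Ax\le1\}$ for some $A\succ0$. It is \emph{curved} if it is convex, contains the origin in its interior, and the square of its gauge $\norm{x}_\X=\inf\{a>0:x\in a\X\}$ has a continuous, positive definite Hessian on $\R^d\setminus\{0\}$.
\end{definition}
Curved sets are the convex bodies around the origin whose boundaries are $C^2$ with positive curvature. They form a subclass of the smooth convex sets considered in \cite{source}.

{\bf Roadmap.} Section~\ref{sec:curved} gives the algorithm and its guarantee for ellipsoidal and curved sets. Section~\ref{sec:generic} applies it to the cardinality constraint. Section~\ref{sec:compact} treats general compact sets, and Section~\ref{sec:lower} gives the lower bounds for ellipsoids.

\section{Ellipsoidal and Curved Action Sets}\label{sec:curved}
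{\bf Key ideas.} An elimination phase of length $n$ estimates the reward of any one surviving action with standard deviation $\sigma\approx\sqrt{d/n}$. Its uniform accuracy is only $\eps\approx\sigma\sqrt C$, because each support contains a continuum of actions. The plug-in estimate of $h(S;\theta_*)$ can have an error of this larger size.

On an ellipsoid, $h(S;\theta)^2$ is a quadratic form, so the part of this error that is due to the continuum is a bias that can be removed. What remains is a bilinear form in two independent estimation errors. To control it, we keep a cap of near-optimal actions on each candidate support. Curvature makes this cap wide enough to reveal all tangential directions. For strong signals, support values are then known to within $\sigma\sqrt{\log N}$. Locking after $n$ rounds costs about $n\eps+T\sigma\sqrt{\log N}$, and the minimum over $n$ is of order $\sqrt{dT}(C\log N)^{1/4}$. For weak signals, estimation is harder but exploration is cheaper, and a data-dependent test gives the same bound.

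\subsection{PEJL Algorithm}
Algorithm~\ref{alg:pejl} is called Phased Elimination with Jackknife Locking (\textbf{PEJL}). It uses the following standard fact about exact designs; see, for example, \cite{madan}.

\begin{lemma}[Exploration Design]\label{lem:design}
For every nonempty compact $\A\subset\R^d$ and every integer $n\ge2d$, there are $b_1,\dots,b_n\in\A$ that span $\spn\A$ and for which $V=\sum_ib_ib_i^\top$ satisfies $\norm{x}_{V^\dagger}^2\le 2d/n$ for all $x\in\A$.
\end{lemma}

Phase $\ell\ge0$ has an exploration set $\A_\ell$ and a list $\cS_\ell$ of candidate supports. Its parameters are
\begin{gather*}
n_\ell=2d\,4^\ell,\qquad \sigma_\ell=2^{-\ell},\qquad \delta_\ell=\min\{1,n_\ell/T\},\\
C_\ell=2H+\ln(8N/\delta_\ell),\qquad \eps_\ell=6\sigma_\ell\sqrt{C_\ell},\qquad
L_\ell=\ln(8|\cS_\ell|/\delta_\ell),\qquad w_\ell=8\sigma_\ell\sqrt{L_\ell}.
\end{gather*}
Here $\eps_\ell$ is the accuracy for actions, and $w_\ell$ is the accuracy for supports. The regret budget $B_\ell>0$ is defined by
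\begin{equation}\label{eq:budget}
B_\ell^2=Tn_\ell w_\ell\eps_\ell=96\,dT\sqrt{C_\ell L_\ell}.
\end{equation}
From two estimates $\theta'$ and $\theta''$, the algorithm estimates $h(S;\theta_*)^2$ by
\begin{equation}\label{eq:jackknife}
q_S=2h\Big(S;\frac{\theta'+\theta''}2\Big)^2-\frac12h(S;\theta')^2-\frac12h(S;\theta'')^2 .
\end{equation}

\begin{algorithm}[t]
\small
\caption{PEJL (all play ends after round $T$)}\label{alg:pejl}
\SetKwInOut{Input}{Input}
\Input{Action set $\X$, support family $\cS$, horizon $T$.}
Set $\A_0=\K$ and $\cS_0=\cS$\;
\For{$\ell=0,1,2,\dots$}{
Choose $b_1,\dots,b_{n_\ell}\in\A_\ell$ and $V$ by Lemma~\ref{lem:design}\;
Play the list twice, with rewards $Y_i'$ in the first pass and $Y_i''$ in the second\;
Set $\theta'=V^\dagger\sum_ib_iY_i'$ and $\theta''=V^\dagger\sum_ib_iY_i''$, and choose $\hat S\in\argmax_{S\in\cS_\ell}q_S$\;
\If{$|\cS_\ell|=1$ \textbf{or} $\min\{\eps_\ell^2,q_{\hat S}\}\ge(B_\ell/n_\ell)^2$}{
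\textbf{Lock} $\hat S$: for all remaining rounds, run a new copy of this algorithm in $\R^{\hat S}$, with action set $\A_\ell\cap\X(\hat S)$, family $\{\hat S\}$, horizon $T$, and locking disabled\;}
Let $\hat\Delta(x)=\max_{y\in\A_\ell}\theta'^\top(y-x)$\;
$\A_{\ell+1}=\{x\in\A_\ell:\hat\Delta(x)\le4\eps_\ell\}$\;
$\cS_{\ell+1}=\{S\in\cS:\hat\Delta(x)\le\eps_\ell\text{ for some }x\in\A_\ell\cap\X(S)\}$\;
}
\end{algorithm}

The list $\cS_\ell$ is always nonempty, and $\X(S)$ meets $\A_\ell$ for each $S\in\cS_\ell$. Hence the algorithm is well defined on every sample path.

\subsection{Adaptive Support Selection}
The algorithm uses a larger threshold for actions than for supports, so that each candidate support retains a whole cap of actions. With $\eps_{-1}=2\eps_0$, the invariant is
\begin{equation}\tag{$\mathrm I_\ell$}
\begin{aligned}
\{x\in\K:\Delta(x)\le3\eps_{\ell-1}\}&\subseteq\A_\ell\subseteq\{x\in\K:\Delta(x)\le5\eps_{\ell-1}\},\\
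\{S\in\cS:\Delta(S)=0\}&\subseteq\cS_\ell\subseteq\{S\in\cS:\Delta(S)\le2\eps_{\ell-1}\}.
\end{aligned}
\end{equation}
It holds for $\ell=0$ because all gaps are at most $2\le\eps_0$.

\begin{lemma}[Accuracy of One Phase]\label{lem:phase}
Suppose that $(\mathrm I_\ell)$ holds at the start of phase $\ell$ and that the phase is completed. With conditional probability at least $1-\delta_\ell$, both of the following hold.
\begin{enumerate}
\item[(i)] The sets $\A_{\ell+1}$ and $\cS_{\ell+1}$ given by the update rules satisfy $(\mathrm I_{\ell+1})$.
\item[(ii)] If $\X$ is an ellipsoid, or if $\X$ is curved and $\eps_\ell\le\kappa J(\theta_*)$, then
\[
|q_S-h(S;\theta_*)^2|\le w_\ell\max\{J(\theta_*),\eps_\ell\}\qquad\text{for all }S\in\cS_\ell .
\]
\end{enumerate}
The constant $\kappa\in(0,1)$ depends only on $\X$, $H$ and $N$.
\end{lemma}
The factor $\sqrt H$ that appears in $\eps_\ell$ is absent from $w_\ell$. This is the source of the improvement over the covering bound.

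\subsection{Regret Analysis for Algorithm~\ref{alg:pejl}}
\begin{theorem}[Regret Bound for PEJL]\label{thm:upper}
Let $\X$ be an ellipsoid, and let $N_*=N(c_0C\sqrt{d/T})\le N$. For every family $\cS$, every $\theta_*\in\Theta$ and every $T\ge1$,
\begin{equation}\label{eq:upper}
\E R_T\le cH\sqrt T+c\min\Big\{\sqrt{dT}\,\big[C\ln(2CN_*)\big]^{1/4},\ \frac{d\,(C+\ln T)}{\Delta_{\min}}\Big\}.
\end{equation}
If $\X$ is curved, the same bound holds whenever $TJ(\theta_*)^2\ge T_0$, where $T_0$ depends only on $\X$, $H$ and $N$.
\end{theorem}

\noindent{\it Proof Sketch.} Phase $\ell$ costs at most a constant times $n_\ell\min\{\eps_\ell,J(\theta_*)\}$ on an ellipsoid. By Lemma~\ref{lem:phase}, this cost is $\CO(B_\ell)$ whenever the locking test fails. When the test succeeds, the same lemma gives $T\Delta(\hat S)=\CO(B_\ell)$. Phase costs grow geometrically, and the remaining $H$-dimensional problem costs $\CO(H\sqrt T)$. The full proof is in Appendix~\ref{app:curved}.

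\medskip
Since $C\le2H\ln(ed)$ and $\ln(2CN)\le c\mu\ln(ed)$, the theorem implies
\begin{equation}\label{eq:worst}
\E R_T\le c\Big(H+\sqrt d\,(H\mu)^{1/4}\sqrt{\ln(ed)}\Big)\sqrt T .
\end{equation}
For ellipsoids, this bound involves neither the condition number, nor the signal strength, nor any gap. The second entry of the minimum in \eqref{eq:upper} shows that the same algorithm has leading term $H\sqrt T$ on every instance with a unique optimal support.

\section{Generic Ellipsoids under the Cardinality Constraint}\label{sec:generic}
Now let $\cS$ consist of all $H$-subsets of $[d]$, as in \cite{source}. In this case \eqref{eq:worst} gives only $\widetilde\CO(\sqrt{dHT})$. However, \eqref{eq:upper} improves when few supports are nearly optimal. On the Euclidean ball, all $\binom dH$ supports can tie. The next result shows that this is exceptional.

\begin{proposition}[Few Optimal Supports]\label{prop:ties}
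For Lebesgue-almost every $A\succ0$, the ellipsoid $\{x:x^\top Ax\le1\}$ has the following property. For every $\theta$ with $J(\theta)<h([d];\theta)$, at most $d$ supports of size $H$ are optimal.
\end{proposition}

The condition $J(\theta)<h([d];\theta)$ says that the sparsity constraint is binding. For $\zeta>0$, define
\[
\Theta_\zeta=\{\theta\in\Theta:h([d];\theta)\ge J(\theta)+\zeta\}.
\]
This class permits exact ties and arbitrarily small gaps between supports.

\begin{theorem}[Regret Bound for Generic Ellipsoids]\label{thm:generic}
For almost every $A\succ0$ and every $\zeta>0$, there is $T_0=T_0(A,H,\zeta)$ such that PEJL satisfies
\[
\sup_{\theta_*\in\Theta_\zeta}\E R_T\le c\Big(H+\sqrt d\,H^{1/4}\sqrt{\ln(ed)}\Big)\sqrt T\qquad\text{for all }T\ge T_0 .
\]
\end{theorem}

\noindent{\it Proof Sketch.} Suppose a tie persists under all small perturbations of $A$. Differentiating it shows that every quadratic function agrees with an affine function on the tied actions. Those actions are then affinely independent, and since they lie in a hyperplane, there are at most $d$ of them. Compactness gives $N_*\le d$ uniformly on $\Theta_\zeta$ for large $T$. The full proof is in Appendix~\ref{app:generic}.

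\section{General Compact Action Sets}\label{sec:compact}
Without curvature, elimination still gives the usual covering bound. We record it because PEJL uses it after locking. For $N=1$ and $d=H$, it is the bound of \cite{kwang}.

\begin{proposition}[Elimination without Locking]\label{prop:compact}
For every compact $\X$, Algorithm~\ref{alg:pejl} with locking disabled satisfies $\E R_T\le c\sqrt{dT(H+\ln N)}$.
\end{proposition}

On the box, which is the action set of the recommendation example in \cite{source}, this bound is tight up to logarithms even with only $d/H$ supports.

\begin{theorem}[$\alpha$-Regret on the Box]\label{thm:box}
Let $\X=[0,1]^d$, and let $\cS$ be a partition of $[d]$ into $k$ groups of size $H$. Let $\alpha\in(0,1]$, $k\ge64/\alpha^2$ and $T\ge dH$. Every policy satisfies
\[
\sup_{\theta_*\in\Theta}\E[\alpha\text{-}R_T]\ge c\Big(\frac{\alpha}{\ln(2H)}\Big)^{5/2}\sqrt{dHT}.
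\]
\end{theorem}

\noindent{\it Proof Sketch.} We construct two distributions with the same first $\CO(\log H)$ moments. One is nonpositive, and the other has a positive atom. The coordinates of one hidden group come from the second distribution, and all other coordinates come from the first. Replacing coordinates one at a time shows that the hidden group cannot be recognized from its share of the samples. The full proof is in Appendix~\ref{app:compact}.

\medskip
For $\alpha=1$ and $H\ge2$, the bound persists under the restriction $J(\theta_*)\ge1/2$. Indeed, one can give one coordinate in each group the known coefficient $1/2$ and use the same construction on the others. Thus Theorem~\ref{thm:upper} fails on the box even for strong signals and long horizons.

\section{Lower Bound}\label{sec:lower}
\begin{theorem}[Minimax Lower Bound]\label{thm:lower}
Let $\X$ be the Euclidean unit ball, let $d/H\le N\le(ed/H)^H$, and let $T\ge3dH^{3/2}$. There is a family of at most $N$ supports of size at most $H$ on which every policy satisfies
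\[
\sup_{\theta_*\in\Theta}\E R_T\ge c\big(H+\sqrt d\,(H\mu)^{1/4}\big)\sqrt T .
\]
If $N=d/H$ is an integer, the family can be any partition of $[d]$ into groups of size $H$.
\end{theorem}

\noindent{\it Proof Sketch.} Consider a group whose parameter has prior $\mathcal N(0,s^2I_H)$. Its squared norm fluctuates on the scale $s^2\sqrt H$. We couple the squared norm to a variable independent of the observations. The coupling remains accurate on this scale until the learner has resolved a constant fraction of the $H$ directions. Up to that point, most of the energy of its actions is orthogonal to the parameter, which causes regret. The learner must pay this cost in a constant fraction of the groups or risk missing the best group. A product of about $\mu$ independent copies gives the general case. The full proof is in Appendix~\ref{app:lower}.

\medskip
Theorem~\ref{thm:lower} and \eqref{eq:worst} determine the worst-case minimax regret within a factor $c\sqrt{\ln(ed)}$. For disjoint groups, the change of variables $x_S\mapsto A_{SS}^{1/2}x_S$ in each group reduces any ellipsoid to the Euclidean ball. This gives the following statement.

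\begin{corollary}[Group Sparsity]
For every ellipsoid, every partition of $[d]$ into $k$ groups of size $H$, and every $T\ge3dH^{3/2}$, the minimax regret is $\widetilde\Theta\big((H+\sqrt k\,H^{3/4})\sqrt T\big)$.
\end{corollary}
Up to logarithms, one can therefore choose among $\sqrt H$ unrelated $H$-dimensional ellipsoidal bandits at the cost of solving one. The same lower-bound argument applies under the cardinality constraint and shows that the second term of Theorem~\ref{thm:generic} is necessary.

\begin{theorem}[Lower Bound on an Open Set of Ellipsoids]\label{thm:genericlower}
Let $d=kH$, where $k$ and $H$ exceed a sufficiently large absolute constant, and let $\cS$ consist of all $H$-subsets of $[d]$. There is a nonempty open set of matrices $A\succ0$ such that, for each of them and all sufficiently large $T$, every policy satisfies
\[
\sup_{\theta_*\in\Theta_{1/2}}\E R_T\ge c\sqrt d\,H^{1/4}\sqrt T .
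\]
\end{theorem}

\section{Conclusion}
On ellipsoids, the worst-case regret of learning to sparsify is the sum of two terms, up to logarithms. Learning the action on one support costs $H\sqrt T$, and selecting the support costs $\sqrt{dT}(H\log N)^{1/4}$. The second term can be much smaller than the covering bound because curvature allows supports to be compared before their optimal actions are known. On the box, no such saving is possible. It remains open to remove the factor $\sqrt{\log d}$, to find the minimax regret of each individual family of supports, and to attain these rates with only an approximate optimization oracle.

\begin{thebibliography}{99}\small
\bibitem{dani} V.~Dani, T.~P. Hayes, and S.~M. Kakade. Stochastic linear optimization under bandit feedback. In \emph{COLT}, 2008.
\bibitem{rt} P.~Rusmevichientong and J.~N. Tsitsiklis. Linearly parameterized bandits. \emph{Mathematics of Operations Research}, 35(2):395--411, 2010.
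\bibitem{ayps} Y.~Abbasi-Yadkori, D.~P\'al, and C.~Szepesv\'ari. Improved algorithms for linear stochastic bandits. In \emph{NeurIPS}, 2011.
\bibitem{book} T.~Lattimore and C.~Szepesv\'ari. \emph{Bandit Algorithms}. Cambridge University Press, 2020.
\bibitem{source} Z.~Wang, M.~Chi, Z.-W. Liu, L.~Ye, and C.~F. Chiasserini. Learning to sparsify stochastic linear bandits with nearly minimax-optimal regret. arXiv:2605.10151, 2026.
\bibitem{zhc} R.~Zhang, H.~Hadiji, and R.~Combes. Linear bandits on ellipsoids: Minimax optimal algorithms. In \emph{COLT}, 2025.
\bibitem{kwang} K.~Wang. Arm elimination is optimal for linear bandits. arXiv:2612.23457, 2026.
\bibitem{wagenmaker} A.~Wagenmaker, J.~Katz-Samuels, and K.~Jamieson. Experimental design for regret minimization in linear bandits. In \emph{AISTATS}, 2021.
\bibitem{corral} A.~Agarwal, H.~Luo, B.~Neyshabur, and R.~E. Schapire. Corralling a band of bandit algorithms. In \emph{COLT}, 2017.
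\bibitem{bickel} P.~J. Bickel and Y.~Ritov. Estimating integrated squared density derivatives: Sharp best order of convergence estimates. \emph{Sankhy\=a A}, 50:381--393, 1988.
\bibitem{kong} W.~Kong, E.~Brunskill, and G.~Valiant. Sublinear optimal policy value estimation in contextual bandits. In \emph{AISTATS}, 2020.
\bibitem{maiti} A.~Maiti, Y.~Xu, and K.~Jamieson. On the power of adaptivity for $\eps$-best arm identification in linear bandits. arXiv:2605.15663, 2026.
\bibitem{auer} P.~Auer and R.~Ortner. UCB revisited: Improved regret bounds for the stochastic multi-armed bandit problem. \emph{Periodica Mathematica Hungarica}, 61:55--65, 2010.
\bibitem{quenouille} M.~H. Quenouille. Notes on bias in estimation. \emph{Biometrika}, 43:353--360, 1956.
\bibitem{cohen} A.~Cohen, T.~Hazan, and T.~Koren. Tight bounds for bandit combinatorial optimization. In \emph{COLT}, 2017.
\bibitem{lns} O.~Lepski, A.~Nemirovski, and V.~Spokoiny. On estimation of the $L_r$ norm of a regression function. \emph{Probability Theory and Related Fields}, 113:221--253, 1999.
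\bibitem{cailow} T.~T. Cai and M.~G. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. \emph{Annals of Statistics}, 39(2):1012--1041, 2011.
\bibitem{madan} V.~Madan, M.~Singh, U.~Tantipongpipat, and W.~Xie. Combinatorial algorithms for optimal design. In \emph{COLT}, 2019.
\bibitem{vdd} L.~van den Dries. \emph{Tame Topology and O-minimal Structures}. Cambridge University Press, 1998.
\end{thebibliography}

\appendix
\bigskip
\noindent{\bf Organization of the Appendix.} Appendices~\ref{app:curved}--\ref{app:lower} contain the proofs for Sections~\ref{sec:curved}--\ref{sec:lower}, in order. Proposition~\ref{prop:compact} is proved in Appendix~\ref{app:curved}, because Theorem~\ref{thm:upper} uses it.

\section{Omitted Proofs in Section~\ref{sec:curved}}\label{app:curved}

\subsection{Proof of Lemma~\ref{lem:design}}
Work in $\spn\A$, whose dimension $p\le d$ may be assumed positive. Choose $b_1,\dots,b_n\in\A$ to maximize $\det V$. Fix $x\in\A$ and let $\tau=x^\top V^{-1}x$. Replacing $b_i$ by $x$ multiplies the determinant by
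\[
(1-b_i^\top V^{-1}b_i)(1+\tau)+(b_i^\top V^{-1}x)^2,
\]
which is at most $1$. Summing over $i$ gives $(n-p)(1+\tau)+\tau\le n$. Hence $\tau\le p/(n-p+1)\le2d/n$. \qed

\subsection{Geometry of Caps}
Let $\X$ be curved. Fix $S$, work in $\R^S$, and let $\Phi(x)=\frac12\norm{x}_\X^2$. The Legendre transform of $\Phi$ is $\Psi(\theta)=\frac12h(S;\theta)^2$. The maps $\nabla\Phi$ and $\nabla\Psi$ are mutually inverse. By the inverse function theorem, $\Psi$ is $C^2$ away from the origin. Both Hessians are continuous, positive definite and homogeneous of degree zero.

For $\theta\ne0$, let $h=h(S;\theta)$, let $u$ maximize $\theta^\top x$ over $\X(S)$, and let $M=\nabla^2\Psi(\theta)$. Legendre duality and Euler's identity give
\begin{equation}\label{eq:duality}
\nabla\Psi(\theta)=hu,\quad \nabla^2\Phi(u)=M^{-1},\quad \nabla\Phi(u)=M^{-1}u,\quad \theta=hM^{-1}u,\quad \norm{u}_{M^{-1}}=1 .
\end{equation}
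For an ellipsoid, $M=A_{SS}^{-1}$. In that case \eqref{eq:duality} also holds at $\theta=0$, with $u$ any boundary point of $\X(S)$.

\begin{lemma}[Width of a Cap]\label{lem:cap}
For $\eps>0$, let $\bar h=\max\{h,\eps\}$ and $\mathcal C=\{x\in\X(S):\theta^\top x\ge h-\eps\}$. Suppose that $\X$ is an ellipsoid, or that $\X$ is curved and $\eps/h$ is below a positive constant depending only on $\X$. Then $\mathcal C$ spans $\R^S$, and every seminorm $p$ on $\R^S$ satisfies
\[
p(x)\le\sqrt{5\bar h/\eps}\;\norm{x}_{M^{-1}}\sup_{y\in\mathcal C}p(y)\qquad\text{for all }x\in\R^S .
\]
\end{lemma}
\begin{proof}
Let $t=\sqrt{\eps/\bar h}\le1$. Take $v$ with $u^\top M^{-1}v=0$ and $\norm{v}_{M^{-1}}=1$. For an ellipsoid, $\norm{u\pm tv}_\X^2=1+t^2$. For a curved set, \eqref{eq:duality} and Taylor's theorem give $\norm{u\pm tv}_\X^2=1+t^2+o(t^2)$, uniformly in $S$, $u$ and $v$ by compactness. In either case, $\norm{u\pm tv}_\X\le1+t^2$.

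The points $x_\pm=(u\pm tv)/(1+t^2)$ therefore lie in $\X(S)$. They also lie in $\mathcal C$, because $\theta^\top x_\pm=h/(1+t^2)\ge h-ht^2\ge h-\eps$. Moreover, $u\in\mathcal C$ and $v=\frac{1+t^2}{2t}(x_+-x_-)$. Thus $\mathcal C$ spans $\R^S$, and $p(v)\le(2/t)\sup_{\mathcal C}p$. Every $x$ can be written as $a_1u+a_2v$ with $a_1^2+a_2^2=\norm{x}_{M^{-1}}^2$. The claim follows from $|a_1|+2|a_2|/t\le(\sqrt5/t)\norm{x}_{M^{-1}}$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:phase}}
For $\ell\ge1$ we have $C_\ell\ge4$ and $0\le C_{\ell-1}-C_\ell\le\ln4$. Together with the convention $\eps_{-1}=2\eps_0$, this gives
\begin{equation}\label{eq:ratio}
2\eps_\ell\le\eps_{\ell-1}\le3\eps_\ell\qquad\text{for all }\ell\ge0 .
\end{equation}
Condition on the history before phase $\ell$, and omit the subscript from $\sigma,\eps,\delta,L,w$. Let $Z'=V^\dagger\sum_ib_i\eta_i'$ and $Z''=V^\dagger\sum_ib_i\eta_i''$, where $\eta_i'$ and $\eta_i''$ are the noise terms in the two passes. For $x\in\spn\A_\ell$, we have $(\theta'-\theta_*)^\top x=x^\top Z'$, and this variable is $\norm{x}_{V^\dagger}$-sub-Gaussian. The same holds for $\theta''$ and $Z''$, even conditionally on the first pass. Lemma~\ref{lem:design} gives $\norm{x}_{V^\dagger}\le\sigma$ on $\A_\ell$.

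\textit{Step 1: Accuracy for actions.} For each $S\in\cS$, take a $1/2$-net of the unit sphere of $\R^S\cap\spn\A_\ell$ in the norm $\norm{\cdot}_{V^\dagger}$, with at most $5^H$ points. The maximum of a linear form on the sphere is at most twice its maximum on the net. Outside an event of probability $2N5^He^{-C_\ell}\le\delta/4$, it follows that
\begin{equation}\label{eq:uniform}
\max\{|x^\top Z'|,|x^\top Z''|\}\le2\sigma\sqrt{2C_\ell}\le\eps/2\qquad\text{for all }x\in\A_\ell .
\end{equation}
Since $\A_\ell$ contains an optimal action, \eqref{eq:uniform} implies $|\hat\Delta(x)-\Delta(x)|\le\eps$ on $\A_\ell$. Every action with gap at most $3\eps$ belongs to $\A_\ell$ by $(\mathrm I_\ell)$. The thresholds $4\eps$ and $\eps$ in the update rules now give $(\mathrm I_{\ell+1})$, which proves (i).

\textit{Step 2: Errors on one support.} Assume the hypothesis of (ii), and fix $S\in\cS_\ell$. Define $h,u,M,\bar h,\mathcal C$ as above for the restriction of $\theta_*$ to $S$. In the curved case, $h\ge J(\theta_*)-6\eps\ge J(\theta_*)/2$ if $\kappa\le1/12$. Then $\eps/h\le2\kappa$, so Lemma~\ref{lem:cap} applies when $\kappa$ is small.

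Every point of $\mathcal C$ has gap at most $2\eps_{\ell-1}+\eps\le3\eps_{\ell-1}$. Hence $\mathcal C\subseteq\A_\ell$ and $\R^S\subseteq\spn\A_\ell$. The errors of $\theta'$ and $\theta''$ on $S$ are therefore $z'=Z'_S$ and $z''=Z''_S$. Apply Lemma~\ref{lem:cap} to the seminorms $|x^\top z'|$, $|x^\top z''|$ and $\norm{x}_{V^\dagger}$. On the event \eqref{eq:uniform}, this yields
\begin{equation}\label{eq:errors}
\max\{\norm{z'}_M^2,\norm{z''}_M^2\}\le\tfrac54\eps\bar h,\qquad
\norm{Mz'}_{V^\dagger}\le\sigma\sqrt{5\bar h/\eps}\,\norm{z'}_M\le\tfrac52\sigma\bar h .
\end{equation}

\textit{Step 3: The jackknife.} Define the remainder $\rho$ by
\[
h(S;\theta_*+z)^2=h^2+2h\,u^\top z+z^\top Mz+\rho(z).
\]
When this is substituted into \eqref{eq:jackknife}, the terms $\norm{z'}_M^2$ and $\norm{z''}_M^2$ cancel:
\begin{equation}\label{eq:expansion}
q_S-h^2=h\,u^\top z'+h\,u^\top z''+(Mz')^\top z''+2\rho\big(\tfrac{z'+z''}2\big)-\tfrac12\rho(z')-\tfrac12\rho(z'').
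\end{equation}
The vector $Mz'$ is determined by the first pass. Outside an event of probability $6|\cS_\ell|e^{-L}=3\delta/4$, we therefore have, for all $S\in\cS_\ell$,
\[
|u^\top z'|\le\sigma\sqrt{2L},\qquad|u^\top z''|\le\sigma\sqrt{2L},\qquad|(Mz')^\top z''|\le\norm{Mz'}_{V^\dagger}\sqrt{2L}.
\]
By \eqref{eq:errors}, the first three terms of \eqref{eq:expansion} have total magnitude at most $\frac92\sigma\bar h\sqrt{2L}\le7\sigma\bar h\sqrt L$.

For an ellipsoid, $\rho=0$. For a curved set, let $\omega=1/(24\sqrt{2C})$. By continuity and homogeneity of $\nabla^2\Psi$, we have $|\rho(z)|\le\omega\norm{z}_M^2$ whenever $\norm{z}_M/h$ is below a constant depending only on $\X$ and $\omega$. By \eqref{eq:errors}, this applies to $z'$, $z''$ and their average if $\kappa$ is small enough. The remainders in \eqref{eq:expansion} then total at most
\[
4\omega\eps\bar h=24\omega\sigma\bar h\sqrt{C_\ell}\le\sigma\bar h\sqrt L,
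\]
where we used $C_\ell/L\le1+(2H+\ln N)/\ln8\le2C$. In both cases $|q_S-h^2|\le w\bar h$. Since $h\le J(\theta_*)$, this proves (ii). \qed

\subsection{Summation over Phases and Proof of Proposition~\ref{prop:compact}}
Call phase $\ell$ \emph{good} if it is completed, $(\mathrm I_\ell)$ holds, and the conclusions of Lemma~\ref{lem:phase} hold. A completed phase has $n_\ell\le T/2$. Let $\Lambda$ be the first phase that locks or is not good. Fix $\bar r\in(0,1]$ such that $\Delta(x)\le2\bar r$ on $\K$, and set
\[
\Gamma_\ell=n_\ell\min\{\eps_\ell,\bar r\}.
\]
The next lemma charges an estimation failure at the scale of the current gaps, following \cite{kwang}.

\begin{lemma}\label{lem:sum}
Let $U\ge d$ be a deterministic number such that $\Gamma_\ell\le U$ whenever phase $\ell$ is good and does not lock. Then the expected regret is at most $cU$, excluding the rounds after phase $\Lambda$ on the event that this phase is good and locks.
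\end{lemma}
\begin{proof}
By \eqref{eq:ratio}, $\frac43\le\Gamma_{\ell+1}/\Gamma_\ell\le4$. Also $\Gamma_0\le2d$. Thus $\Lambda$ lies in the deterministic set $\mathcal P=\{\ell:\Gamma_\ell\le4U\}$, and $\sum_{\ell\in\mathcal P}\Gamma_\ell\le16U$.

For $\ell\le\Lambda$, the invariant $(\mathrm I_\ell)$ holds, so every action in $\A_\ell$ has gap at most $15\Gamma_\ell/n_\ell$. Phases $0,\dots,\Lambda$ therefore cost at most $30\sum_{\ell\in\mathcal P}\Gamma_\ell$. The event that $\Lambda=\ell$ and this phase is completed but not good has probability at most $n_\ell/T$. On that event, all later actions still lie in $\A_\ell$, whether or not a lock occurs. Their contribution to the expected regret is at most $(n_\ell/T)\cdot T\cdot15\Gamma_\ell/n_\ell=15\Gamma_\ell$. Summing over $\mathcal P$ proves the lemma.
\end{proof}

We now prove Proposition~\ref{prop:compact}. If $T<d$, use $R_T\le2T$. Otherwise take $\bar r=1$. For a completed phase,
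\begin{equation}\label{eq:neps}
(n_\ell\eps_\ell)^2=72\,dn_\ell C_\ell=72\,dn_\ell\big(2H+\ln(8N)+\ln(T/n_\ell)\big).
\end{equation}
The right side is at most $c\,dTC$, since $n\ln(T/n)\le T$. Apply Lemma~\ref{lem:sum} with $U=c\sqrt{dTC}$. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}
We may again assume $T\ge d$. Write $r=J(\theta_*)$. For an ellipsoid, symmetry gives $\Delta(x)\le2r$, so we may assume $r>0$ and take $\bar r=r$. For other curved sets, take $\bar r=1$. Let $B$ be a sufficiently large absolute constant times the minimum in \eqref{eq:upper}. In particular, $B\ge d$.

\textit{Step 1: Size of the budget.} Consider a good phase with $|\cS_\ell|\ge2$. We claim that
\begin{equation}\label{eq:claim}
\min\{n_\ell\eps_\ell,B_\ell\}\le B .
\end{equation}
Call the phase \emph{late} if $n_\ell\eps_\ell\ge\sqrt{dT}$. In a late phase, \eqref{eq:neps} shows that $y=T/n_\ell$ satisfies $y\le72(2H+\ln(8N)+\ln y)$, and hence $y\le cC$. It follows that $C_\ell\le cC$ and that
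\begin{equation}\label{eq:late}
6\eps_\ell\le c_0C\sqrt{d/T}
\end{equation}
for a suitable absolute constant $c_0$. By $(\mathrm I_\ell)$ and \eqref{eq:ratio}, $|\cS_\ell|\le N_*$, so $L_\ell\le c\ln(2CN_*)$. Then \eqref{eq:budget} gives $B_\ell\le c\sqrt{dT}[C\ln(2CN_*)]^{1/4}$. In a phase that is not late, $n_\ell\eps_\ell$ satisfies the same bound.

Next, $|\cS_\ell|\ge2$ and $(\mathrm I_\ell)$ imply $\Delta_{\min}\le6\eps_\ell$. Therefore $n_\ell\eps_\ell=72dC_\ell/\eps_\ell\le c\,d(C+\ln T)/\Delta_{\min}$. This proves \eqref{eq:claim}.

In the curved case, take $T_0=d(c_0C/\kappa)^2$. Then \eqref{eq:late} gives $\eps_\ell\le\kappa r$. Thus Lemma~\ref{lem:phase}(ii) applies in every good late phase, for both kinds of action set.

For the next two steps, fix a good phase and write $\eps=\eps_\ell$, $w=w_\ell$ and $\beta=B_\ell/n_\ell$. By \eqref{eq:budget}, the phase is late whenever $\eps\ge\beta$, and
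\begin{equation}\label{eq:weps}
w\eps=\beta^2n_\ell/T\le\beta^2/2 .
\end{equation}

\textit{Step 2: The phase does not lock.} Here $|\cS_\ell|\ge2$, and we show that $\Gamma_\ell\le2B$. If $\eps<\beta$, this follows directly from \eqref{eq:claim}. Otherwise $q_{\hat S}<\beta^2$, and \eqref{eq:weps} gives $w\le\beta/2$. Applying Lemma~\ref{lem:phase}(ii) to an optimal support,
\[
r^2\le q_{\hat S}+w(r+\eps)\le\tfrac32\beta^2+\tfrac12\beta r .
\]
Hence $r\le\frac32\beta$. Also $\Gamma_\ell\le n_\ell r$, by definition for an ellipsoid and because $\eps\le\kappa r$ for a curved set. Thus $\Gamma_\ell\le\frac32B_\ell\le2B$, using \eqref{eq:claim} and $B_\ell\le n_\ell\eps$.

\textit{Step 3: The phase locks.} We show that $T\Delta(\hat S)\le3B$. If $|\cS_\ell|=1$, then $\hat S$ is optimal. Otherwise $\eps\ge\beta$ and $q_{\hat S}\ge\beta^2$. If $r<\eps$, then Lemma~\ref{lem:phase}(ii) and \eqref{eq:weps} give $r^2\ge q_{\hat S}-w\eps\ge\beta^2/2$. So in all cases $\min\{r,\eps\}\ge\beta/\sqrt2$. Since $\hat S$ maximizes $q_S$ over a list that contains an optimal support,
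\[
\Delta(\hat S)\le\frac{r^2-h(\hat S;\theta_*)^2}{r}\le\frac{2w\max\{r,\eps\}}r=\frac{2w\eps}{\min\{r,\eps\}}\le\frac{2\sqrt2\,B_\ell}T\le\frac{3B}T .
\]

\textit{Step 4: Total regret.} By Step 2, Lemma~\ref{lem:sum} applies with $U=2B$. It remains to count the rounds after a lock in a good phase. By $(\mathrm I_\ell)$, the set $\A_\ell\cap\X(\hat S)$ contains a best action on $\hat S$. Proposition~\ref{prop:compact}, applied in $\R^{\hat S}$ with one support, bounds the expected regret relative to that action by $cH\sqrt T$. By Step 3, the choice of $\hat S$ adds at most $3B$. \qed

\section{Omitted Proofs in Section~\ref{sec:generic}}\label{app:generic}

\subsection{Proof of Proposition~\ref{prop:ties}}
We use the following standard facts about semialgebraic sets \cite[Chapters 2, 3, 6 and 7]{vdd}. A coordinate projection of a semialgebraic set $W$ is semialgebraic. If the projection has positive Lebesgue measure, it contains an open set. In that case the projection has a semialgebraic section with values in $W$, and this section is $C^1$ on some nonempty open set.

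For an $H$-subset $S$, let $y_S=A_{SS}^{-1}\theta_S\in\R^S$, and let
\[
f_S=h(S;\theta)^2=\theta^\top y_S=\max_{y\in\R^S}\,(2\theta^\top y-y^\top Ay).
\]
The maximum is attained at $y_S$. The differential of $f_S$ in $(A,\theta)$ is
\begin{equation}\label{eq:diff}
\mathrm df_S=2y_S^\top\,\mathrm d\theta-y_S^\top(\mathrm dA)\,y_S .
\end{equation}
Fix supports $S_0,\dots,S_d$. Let $W$ be the semialgebraic set of pairs $(A,\theta)$, with $A\succ0$, for which $f_{S_0}=\dots=f_{S_d}>0$ and the vectors $y_{S_0},\dots,y_{S_d}$ are distinct. We claim that the projection of $W$ to the space of symmetric matrices has measure zero.

If not, there is a $C^1$ map $A\mapsto\theta(A)$ on an open set with $(A,\theta(A))\in W$. Let $f(A)$ be the common value of the $f_{S_i}$. Fix a matrix in this open set, and put $\mathcal Y=\{y_{S_0},\dots,y_{S_d}\}$. Differentiating in an arbitrary symmetric direction $E$ and using \eqref{eq:diff}, we obtain
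\[
y^\top Ey=2y^\top D\theta[E]-Df[E]\qquad\text{for all }y\in\mathcal Y .
\]
Thus every quadratic polynomial agrees on $\mathcal Y$ with an affine function. By induction on the degree, so does every polynomial. Polynomials can take arbitrary values on distinct points, so the $d+1$ points of $\mathcal Y$ are affinely independent. But they all lie in the hyperplane $\theta^\top y=f$, which contains at most $d$ affinely independent points. This contradiction proves the claim.

Discard the finitely many null sets obtained in this way, and suppose $J(\theta)<h([d];\theta)$. Then $\theta\ne0$ and $J(\theta)>0$. It remains to show that distinct optimal supports $S,S'$ have $y_S\ne y_{S'}$. Suppose that both vectors equal $y$. Then $|\supp(y)|<H$, so for every $i$ the set $\supp(y)\cup\{i\}$ lies in an admissible support. By optimality, the function $2\theta^\top y-y^\top Ay$ cannot be increased by changing coordinate $i$. Its gradient therefore vanishes at $y$. By concavity, $y$ is a global maximizer, so $h([d];\theta)=J(\theta)$, a contradiction. \qed

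\subsection{Proof of Theorem~\ref{thm:generic}}
Fix $A$ as in Proposition~\ref{prop:ties}. If $N>d$, the $(d+1)$-st smallest support gap is a continuous function of $\theta$. It is positive on the compact set $\Theta_\zeta$, and hence bounded away from zero there. So for all sufficiently large $T$, we have $N_*\le d$ throughout $\Theta_\zeta$. This also holds trivially if $N\le d$. Finally, $C\le2H\ln(ed/H)\le2d$, and the claim follows from Theorem~\ref{thm:upper}. \qed

\section{Omitted Proofs in Section~\ref{sec:compact}}\label{app:compact}

\subsection{Proof of Theorem~\ref{thm:box}}
\textit{Step 1: Two priors with matching moments.} Set
\[
D=1+\lceil\ln(2H)\rceil,\qquad n=\Big\lceil\frac{8T}{\alpha k}\Big\rceil,\qquad\lambda=\frac\alpha{64},\qquad s=\frac{\lambda}{D^2\sqrt n}.
\]
The hypotheses give $H^2\le n\le16T/(\alpha k)\le\alpha T/4$. Let $\xi+D$ be binomial with parameters $(2D,1/2)$. Let $\nu_0$ and $\nu_1$ be the laws of $s(1-\xi^2)$ given that $\xi$ is odd and even, respectively.

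The $2D$-th finite difference of a polynomial $g$ of degree below $2D$ vanishes, so $\E[(-1)^\xi g(\xi)]=0$. Hence $\nu_0$ and $\nu_1$ have the same moments of every order below $D$. Both are supported on $\{y:|y|\sqrt n\le\lambda\}$. The law $\nu_0$ is nonpositive. The only positive atom of $\nu_1$ is $s$, with mass $p=2\binom{2D}D4^{-D}\ge D^{-1/2}$.

Under $P_0$, draw all coordinates of $\theta_*$ independently from $\nu_0$. Under $P_j$, draw those of group $j$ from $\nu_1$ instead. Every mean reward has magnitude at most $H\lambda/\sqrt n\le1/64$, so $\theta_*\in\Theta$. Assign each round to one group that contains the support of $x_t$. Let $E_j$ be the event that group $j$ is used in more than $n$ rounds. Then
\begin{equation}\label{eq:count}
\frac1k\sum_jP_0(E_j)\le\frac T{kn}\le\frac\alpha8 .
\end{equation}

\textit{Step 2: Changing one coordinate.} Fix a coordinate $i$ in group $j$ and fix all other coordinates of $\theta_*$. Let $\varphi(y)$ be the probability of $E_j$ when coordinate $i$ equals $y$. Stop the interaction just before the $(n+1)$-st reward from group $j$ is observed, or at time $T$. The event $E_j$ is determined at this time.

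The likelihood ratio of the stopped history with respect to $y=0$ is $\exp(yZ-y^2W/2)$, where $Z=\sum_tx_{t,i}\eta_t$ and $W=\sum_tx_{t,i}^2\le n$. With an independent standard normal $g_0$, let $g=(Z+\sqrt{n-W}\,g_0)/\sqrt n$. Integrating over $g_0$ gives
\[
\varphi(y)=\E_{0}\big[\mathbf 1_{E_j}\exp(y\sqrt n\,g-y^2n/2)\big],
\]
where $\E_0$ refers to $y=0$. The same identity without the indicator shows that $g$ is standard normal. Expand the exponential in the Hermite polynomials $\mathrm{He}_m(g)$, which satisfy $\E\,\mathrm{He}_m(g)^2=m!$. By the Cauchy--Schwarz inequality,
\[
\varphi(y)=\sum_{m\ge0}a_m(y\sqrt n)^m,\qquad|a_m|\le1/\sqrt{m!}\le1 .
\]
Replacing the law $\nu_0$ of coordinate $i$ by $\nu_1$ therefore changes the probability of $E_j$ by at most $2\sum_{m\ge D}\lambda^m\le4\lambda^D$. Replacing it by the point mass at $s$ changes the probability by at most $4\lambda$. Perform these replacements one coordinate at a time. Since $H\lambda^{D-1}\le1$, for every $i$ in group $j$,
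\begin{equation}\label{eq:hybrid}
P_j\big(E_j\mid(\theta_*)_i=s\big)\le P_0(E_j)+4\lambda+4H\lambda^D\le P_0(E_j)+\alpha/8 .
\end{equation}

\textit{Step 3: Regret.} Under $P_j$, the value $J(\theta_*)$ is $s$ times the number of coordinates equal to $s$. Actions outside group $j$ have nonpositive mean reward. Hence
\[
\alpha\text{-}R_T\ge J(\theta_*)\,(\alpha T-n-T\mathbf 1_{E_j}).
\]
Average over $j$, and use \eqref{eq:count}, \eqref{eq:hybrid} and $n\le\alpha T/4$. The Bayes $\alpha$-regret is at least
\[
sHp\,\frac{\alpha T}2\ge\frac{\alpha^{5/2}H\sqrt{kT}}{512\,D^{5/2}} .
\]
Since $H\sqrt k=\sqrt{dH}$ and $D\le c\ln(2H)$, the theorem follows. \qed

\section{Omitted Proofs in Section~\ref{sec:lower}}\label{app:lower}

\subsection{An Auxiliary Game}
Both lower bounds reduce to the following game. The unknown vectors are $v_1,\dots,v_k\in\R^b$. In round $t$, the learner selects an index $j_t\in[k]$ and vectors $z_{t,1},\dots,z_{t,k}\in\R^b$, each of norm at most $2$. It observes $\sum_jv_j^\top z_{t,j}$ plus standard Gaussian noise. Define the selection loss and the direction loss by
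\[
\Lsel=\sum_{t=1}^T\Big(\max_j\norm{v_j}^2-\norm{v_{j_t}}^2\Big),\qquad
\Ldir=\sum_{t=1}^T\sum_{j=1}^k\dist(z_{t,j},\R v_j)^2 .
\]

\begin{lemma}\label{lem:game}
There is an absolute integer constant $c_1\ge256$ with the following property. For $k,b\ge c_1$ and $0<s\le1/4$, there is a prior under which $s^2b/4\le\norm{v_j}^2\le3s^2b$ for all $j$, and under which every policy satisfies
\[
\E\Lsel\ge c\,Ts^2\sqrt b\qquad\text{or}\qquad\E\Ldir\ge c\,kb/s^2 .
\]
\end{lemma}
\begin{proof}
\textit{Step 1: Construction of the prior.} Let $F_0=[b/4,\,b+\sqrt b/2]$ and $F_1=[b+\sqrt b,\,3b]$. By the central limit theorem, there is an absolute constant $p\in(0,1)$ such that
\[
\mathbb P(\chi_b^2\in[b/2,b])\ge p,\qquad\mathbb P(\chi^2_b\in F_1)\ge p\qquad\text{for all }b\ge1 .
\]
Set $a=p^3/256$ and $c_1=\lceil1/a\rceil$. For $i\in\{0,1\}$, let $\nu_i$ be $\mathcal N(0,s^2I_b)$ conditioned on $\norm{v}^2/s^2\in F_i$. Under $P_0$, all the $v_j$ are independent with law $\nu_0$. Under $P_j$, the vector $v_j$ has law $\nu_1$ instead. The prior is $\frac12P_0+\frac1{2k}\sum_{j=1}^kP_j$.

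\textit{Step 2: Coupling the norm.} Fix $j$. Let $Q$ be the law under which $v_j\sim\mathcal N(0,s^2I_b)$ and the other vectors have law $\nu_0$. Write $\vartheta=v_j/s$. Then $P_0$ and $P_j$ are obtained from $Q$ by conditioning on $\norm{\vartheta}^2\in F_0$ and $\norm{\vartheta}^2\in F_1$, respectively. Both have density at most $1/p$ with respect to $Q$.

Let $\F_t$ be generated by the learner's random seed, the vectors other than $v_j$, and the first $t$ observations. Put $n=ab/s^2\ge16$. Let $\tau$ be the largest $t\le T$ such that $\sum_{t'\le t}\norm{z_{t',j}}^2\le n$. This is a stopping time, because the action in round $t+1$ is $\F_t$-measurable. Let $V=\sum_{t\le\tau}z_{t,j}z_{t,j}^\top$, so that $\tr V\le n$.

Under $Q$, the conditional law of $\vartheta$ given $\F_\tau$ is Gaussian, with some mean $\bar\vartheta$ and covariance $\Sigma=(I+s^2V)^{-1}$. Consequently,
\begin{equation}\label{eq:posterior}
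\E_Q\norm{\bar\vartheta}^2=\E_Q\tr(I-\Sigma)\le s^2n=ab .
\end{equation}
Write $\vartheta=\bar\vartheta+\Sigma^{1/2}\xi$, where $\xi$ is standard Gaussian and independent of $\F_\tau$. Both $\norm{\vartheta}^2$ and $\norm{\xi}^2$ have mean $b$ and variance $2b$. Conditioning on $\F_\tau$ shows that their covariance is $\E_Q[\xi^\top\Sigma\xi\,(\norm{\xi}^2-b)]=2\E_Q\tr\Sigma$. Hence
\[
\E_Q\big(\norm{\vartheta}^2-\norm{\xi}^2\big)^2=4\E_Q\tr(I-\Sigma)\le4ab .
\]
By Markov's inequality, the two squared norms differ by more than $\sqrt b/4$ with probability at most $64a$. Otherwise, $\norm{\xi}^2\in[b/2,b]$ implies $\norm{\vartheta}^2\in F_0$. For every $E\in\F_\tau$, the independence of $\xi$ and $E$ now gives
\begin{equation}\label{eq:transfer}
P_0(E)\ge Q\big(E\cap\{\norm{\vartheta}^2\in F_0\}\big)\ge pQ(E)-64a\ge p^2\Big(P_j(E)-\frac14\Big).
\end{equation}
Let $U_j=\{\tau<T\}$. Let $W_j$ be the event that $\tau=T$ and $j_t=j$ in more than $T/2$ rounds. Both events belong to $\F_\tau$. We distinguish two cases according to $\bar u=\frac1k\sum_jP_0(U_j)$.

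\textit{Step 3: Few groups are explored.} Suppose $\bar u\le p^2/4$. The events $W_j$ are disjoint, and $k\ge4/p^2$. By \eqref{eq:transfer},
\[
\frac1k\sum_jP_j(U_j\cup W_j)\le\frac14+\frac{\bar u+1/k}{p^2}\le\frac34 .
\]
Outside $U_j\cup W_j$, at least $T/2$ rounds have $j_t\ne j$. Under $P_j$, each such round contributes at least $s^2\sqrt b/2$ to $\Lsel$. Thus $\E\Lsel\ge Ts^2\sqrt b/32$.

\textit{Step 4: Many groups are explored.} Suppose $\bar u>p^2/4$. The contribution of group $j$ to $\Ldir$ up to time $\tau$ is $\tr V-\vartheta^\top V\vartheta/\norm{\vartheta}^2$. On $U_j$ we have $\tr V\ge n-4\ge n/2$. By \eqref{eq:posterior} and $ab\ge1$,
\[
\E_Q[\vartheta^\top V\vartheta]=\E_Q\big[\bar\vartheta^\top V\bar\vartheta+\tr(V\Sigma)\big]\le n(ab+1)\le2nab .
\]
Under $P_0$ we have $\norm{\vartheta}^2\ge b/4$, and $P_0$ has density at most $1/p$ with respect to $Q$. Therefore
\[
\E_{P_0}\frac{\vartheta^\top V\vartheta}{\norm{\vartheta}^2}\le\frac{8na}p=\frac{np^2}{32}.
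\]
Summing over $j$ gives $\E_{P_0}\Ldir\ge kn(\bar u/2-p^2/32)\ge3knp^2/32$. Since $n=ab/s^2$ and $P_0$ has weight $1/2$ in the prior, the second alternative holds.
\end{proof}

The link between this game and regret is the following inequality. For $r>0$ and $x\in\R^S$ with $\norm{x}\le1$,
\begin{equation}\label{eq:parabola}
r-\theta^\top x\ \ge\ \frac r2+\frac r2\norm{x}^2-\theta^\top x\ =\ \frac{r^2-\norm{\theta_S}^2}{2r}+\frac r2\Big\|x-\frac{\theta_S}r\Big\|^2 .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:lower}}
\textit{Step 1: The family.} Let $k=\lfloor d/H\rfloor$. If $k,H\ge c_1$, set $m=\min\{\lfloor\mu\rfloor,\lfloor H/c_1\rfloor\}$. Otherwise set $m=1$. Let $b=\lfloor H/m\rfloor$, so that $H/2\le mb\le H$. Arrange $mkb\le d$ coordinates into $m$ blocks, each consisting of $k$ groups of size $b$. A support is the union of one group from each block. There are $k^m\le k^\mu\le N$ supports. If $N=d/H$, then $\mu=m=1$ and the family is a partition.

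\textit{Step 2: The first term and the small cases.} On the unit ball of $\R^p$ with $T\ge p^2$, every policy has expected regret at least $cp\sqrt T$ for some parameter of norm at most $1$ \cite[Theorem~24.2]{book}. Restricting $\theta_*$ to one support gives the lower bound $cH\sqrt T$. If $k<c_1$, this proves the theorem, since $d\le cH$ and $\mu\le H$.

If $k\ge c_1>H$, it suffices to prove the bound $c\sqrt{kT}$. This is the lower bound for Gaussian $k$-armed bandits with means in $[0,1]$ and $T\ge k$ \cite[Theorem~15.2]{book}. To apply it, place the $k$ means on one coordinate in each group. An action with entry $y\in[-1,1]$ on such a coordinate can be simulated from one pull with reward $Y$, by returning $yY$ plus independent $\mathcal N(0,1-y^2)$ noise. The mean reward of the action is at most that of the pull.

\textit{Step 3: The main case.} Now let $k,H\ge c_1$. Then $b\ge c_1$ and $m\ge\mu/(2c_1)$. Set
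\[
s^2=\frac{mkb^{3/2}}T,\qquad\rho=s\sqrt{mb}.
\]
The condition on $T$ gives $\rho^2\le dH^{3/2}/T\le1/3$, and hence $s\le1/4$. Draw the $m$ blocks of $\theta_*$ independently from the prior of Lemma~\ref{lem:game}, and set all unused coordinates to zero. The square of $r=J(\theta_*)$ is the sum, over blocks, of the largest squared norm of a group in the block. Thus $\rho/2\le r\le\sqrt3\rho\le1$, and $\theta_*\in\Theta$.

In each round, fix an admissible support $S$ that contains $\supp(x_t)$. Treat the parameters outside block $i$ as part of the learner's seed. Subtracting their contribution from the rewards, we obtain a policy for the auxiliary game in block $i$. Call its losses $\Lsel^i$ and $\Ldir^i$. Both terms on the right of \eqref{eq:parabola} split over the blocks, so
\[
R_T\ge\sum_{i=1}^m\Big(\frac{\Lsel^i}{2r}+\frac r2\Ldir^i\Big)\ge\frac14\sum_{i=1}^m\Big(\frac{\Lsel^i}\rho+\rho\,\Ldir^i\Big).
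\]
Our choice of $s$ makes both $Ts^2\sqrt b/\rho$ and $\rho kb/s^2$ equal to $b^{3/4}\sqrt{kT}$. Lemma~\ref{lem:game} therefore gives
\[
\E R_T\ge c\,mb^{3/4}\sqrt{kT}=c\,m^{1/4}(mb)^{3/4}\sqrt{kT}\ge c\sqrt{dT}\,(H\mu)^{1/4}.
\]
Together with Step 2, this proves the theorem. \qed

\subsection{Proof of Theorem~\ref{thm:genericlower}}
\textit{Step 1: Coordinates.} Assume $k\ge c_1$ and $b=H-1\ge c_1$. Partition $[d]$ into groups $G_1,\dots,G_k$ of size $H$. Let $\Pi$ be the orthogonal projection onto the vectors that are constant on each group, and let $A_0=I-\Pi/2$.

For $A\succ0$, let $\theta^0(A)$ be the positive vector that is constant on each group and satisfies $h(G_j;\theta^0)=1/2$ for all $j$. In each group, apply $A_{G_jG_j}^{1/2}$ followed by a rotation. This gives linear coordinates $(a_j(x),z_j(x))\in\R\times\R^b$ in which $\X(G_j)$ is the unit ball and $(\theta^0)^\top x=\frac12\sum_ja_j(x)$. Write $\norm{z(x)}^2=\sum_j\norm{z_j(x)}^2$. Both $\theta^0$ and this quadratic form depend continuously on $A$.

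\textit{Step 2: Supports that are not groups.} Let $\K'$ be the union of the sets $\X(S)$ over all $H$-subsets $S$ other than the groups. At $A=A_0$, every entry of $\theta^0$ equals $1/\sqrt{8H}$, and
\[
\norm{z(x)}=\norm{(I-\Pi)x},\qquad x^\top A_0x=\tfrac12\norm{x}^2+\tfrac12\norm{z(x)}^2 .
\]
Hence every feasible $H$-sparse $x$ satisfies $\norm{z(x)}\le1$ and
\[
(\theta^0)^\top x\le\frac{\norm{x}}{\sqrt8}\le\frac12\sqrt{1-\norm{z(x)}^2/2}\le\frac12-\frac{\norm{z(x)}^2}8 .
\]
Reward $1/2$ requires $x\ne0$ and $z(x)=0$, and then $\supp(x)$ is a group. So $\frac12-(\theta^0)^\top x-\norm{z(x)}^2/16$ is strictly positive on the compact set $\K'$. Also, $h([d];\theta^0)=\sqrt k/2\ge8$ at $A_0$.

By continuity, there are $g>0$ and an open neighborhood of $A_0$ with the following property. For $A$ in this neighborhood and $\theta$ sufficiently close to $\theta^0(A)$, we have $h([d];\theta)\ge2$, $\norm{z(x)}\le2$ on $\K$, and
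\begin{equation}\label{eq:offgroup}
\tfrac12-\theta^\top x\ge g+\norm{z(x)}^2/16\qquad\text{for all }x\in\K' .
\end{equation}

\textit{Step 3: Reduction to the auxiliary game.} Fix such an $A$, and put $s^2=b^{1/4}\sqrt{k/T}$. For large $T$, draw $(v_j)$ from the prior of Lemma~\ref{lem:game}, and define $\theta_*$ by
\[
\theta_*^\top x=\sum_j\Big(\tfrac12a_j(x)+v_j^\top z_j(x)\Big).
\]
As $T\to\infty$, this parameter tends to $\theta^0(A)$ uniformly over the prior. For large $T$, inequality \eqref{eq:offgroup} therefore holds, an optimal support is a group, and $r=J(\theta_*)$ satisfies $r^2=\frac14+\max_j\norm{v_j}^2\in[\frac14,1]$. In particular, $\theta_*\in\Theta_{1/2}$.

Subtracting the known term $\frac12\sum_ja_j(x_t)$ from each reward gives a policy for the auxiliary game with $z_{t,j}=z_j(x_t)$. If $x_t\in\X(G_j)$ for some $j$, set $j_t=j$. Applying \eqref{eq:parabola} in the coordinates of that group shows that $\Delta(x_t)$ is at least $1/4$ of the round's contribution to $\Lsel+\Ldir$. Otherwise $x_t\in\K'$, and we set $j_t=1$. That round contributes at most $3s^2b+\norm{z(x_t)}^2$, which is at most $16\Delta(x_t)$ for large $T$ by \eqref{eq:offgroup}. Therefore $R_T\ge(\Lsel+\Ldir)/16$, and Lemma~\ref{lem:game} gives
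\[
\E R_T\ge c\min\{Ts^2\sqrt b,\ kb/s^2\}=c\,b^{3/4}\sqrt{kT}\ge c\sqrt d\,H^{1/4}\sqrt T .
\]
This proves the theorem. \qed

\end{document}
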